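# Global rate of convergence with first and second derivatives for smooth monotone systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear system of equations; Monotone operator; Newton's method; Halley's method; Evaluation complexity

## Abstract

Second derivatives raise the local order of Newton's method, but this saves only a constant factor in the number of evaluations. We show that the global saving can be a power of the accuracy. We study the worst-case number of evaluations that a deterministic method needs, uniformly in the dimension, to reach $\|F(x)\|\le\varepsilon$ for a monotone system with normalized derivatives and initial distance. For polynomial systems of any fixed degree at least three, methods using $F$ and $F'$ need $\Omega(\varepsilon^{-1/4})$ evaluations. With $F''$ the optimal number is $\varepsilon^{-1/5}$, up to logarithmic factors. If $F$ only has a bounded derivative of order $p\ge4$, the exponent in our upper bound is $(3p+1)/(15p-5)$, which is less than $1/4$ and tends to $1/5$. The lower bound $\Omega(\varepsilon^{-1/4})$ also holds for methods, like those in the Halley class, that use $F''$ only through matrices $F''(x)s$. Only evaluations are counted, and the constants in the upper bound are very large.

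## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be smooth. We want to solve

$$F(x)=0. \tag{1}$$

Newton's method uses $F$ and $F'$ at the current point. The Halley class [11] also uses $F''$. In the two-stage form of Gundersen and Steihaug [10], its step is $s^{(1)}+s^{(2)}$, where

$$F'(x)s^{(1)}=-F(x),\qquad \big(F'(x)+\alpha F''(x)s^{(1)}\big)s^{(2)}=-\tfrac12F''(x)s^{(1)}s^{(1)}. \tag{2}$$

Steihaug and Suleiman [17] placed these methods, Schröder's method and inexact variants in one framework and established their local rates of convergence. A local rate does not decide whether $F''$ is worth having, since two Newton steps already have order four. We ask whether $F''$ can improve the *global* rate in a way that no use of Jacobians can reproduce.

We study this question for monotone systems, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. These include the optimality conditions of convex minimization and of convex–concave saddle point problems.

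Earlier results suggest a negative answer. For convex minimization, Nesterov [14] showed that Hessians suffice to implement a method based on third derivatives. Dorn [8] proved that for smoother convex objectives, Hessians and third derivatives give the same complexity up to constants.

For general monotone systems, global bounds for a Newton-type method were given by Monteiro and Svaiter [12]. If $F^{(q)}$ is Lipschitz and derivatives up to order $q$ are evaluated, the optimal number of evaluations is now known to be of order $\varepsilon^{-2/(3q+2)}$ [18,19]. For $q=2$ this is $\varepsilon^{-1/4}$. Reaching this rate with Jacobians alone is the subject of recent work; see [1] and the references there. To our knowledge, no exponent below $1/4$ was known for general monotone systems with two derivatives, however smooth $F$ is.

We show that the answer is positive as soon as $F$ has four bounded derivatives. The table gives our bounds on the number of evaluations needed to reach $\|F(x)\|\le\varepsilon$. They are for deterministic methods, uniformly in $n$, under the normalization of Section 2. Constants and logarithms are omitted.

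| Monotone systems | Using $F,F'$ | Using $F,F',F''$ |
|---|---|---|
| polynomial, of fixed degree $\ge3$ | at least $\varepsilon^{-1/4}$ | exactly $\varepsilon^{-1/5}$ |
| bounded $F^{(4)}$ | at least $\varepsilon^{-1/4}$ | between $\varepsilon^{-1/5}$ and $\varepsilon^{-13/55}$ |
| bounded $F^{(p)}$, $p\ge4$ | at least $\varepsilon^{-1/4}$ | between $\varepsilon^{-1/5}$ and $\varepsilon^{-(3p+1)/(15p-5)}$ |

The way $F''$ is used is decisive. The matrices $F''(x)s$ in (2) cannot improve the exponent $1/4$. Our method contracts $F''$ on the other side and uses the matrices $\sum_i w_i\nabla^2F_i(x)$.

Section 2 gives the framework and constructs a norm in which the nonlinearity of a monotone system is bounded. Section 3 uses this norm to build an inner method with exponent $1/5$. Section 4 proves the global upper bound. Section 5 gives the lower bounds by means of two cubic systems.

## 2. Framework and an adapted norm

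A *method with $q$ derivatives* chooses points one at a time. An *evaluation* at $x$ returns $F(x),\dots,F^{(q)}(x)$ exactly. Each point, and the final output, is a deterministic function of the earlier answers. Computations between evaluations are not counted.

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of multilinear maps. An integer $p\ge4$ is fixed, and constants in $O(\cdot)$ depend only on $p$.

**Standard Assumptions 1.** The function $F$ is monotone and $p$ times continuously differentiable on $\mathbb R^n$, and has a zero $x^*$ with $\|x^*\|\le1$. For a known $M\in[0,1]$,

$$\|F^{(j)}(0)\|\le1\quad(1\le j<p),\qquad \|F^{(p)}(x)\|\le M\quad(x\in\mathbb R^n).$$

Every solvable monotone system with bounded continuous $F^{(p)}$ takes this form after shifting and scaling $x$ and scaling $F$. The case $M=0$ consists of polynomial systems of degree less than $p$. The Jacobian may be singular. Taylor's formula gives

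$$\|F^{(j)}(x)\|\le e^{\|x\|},\qquad 1\le j\le p. \tag{3}$$

We use three standard facts [9]. A continuous strongly monotone map has exactly one zero. Its variational inequality on a nonempty compact convex set has exactly one solution. The zero set of a continuous monotone map on $\mathbb R^n$ is convex.

The inner method is applied to shifted and scaled versions of $F$. Call $G\in C^p(\mathbb R^n,\mathbb R^n)$ *normalized* if

$$\langle G'(x)u,u\rangle\ge\|u\|^2,\qquad \|G^{(p)}(x)\|\le1\qquad\text{for all }x,u.$$

Its derivatives of order less than $p$ may be arbitrarily large. Let $z$ be the zero of $G$, and let $S$ and $W$ be the symmetric and skew-symmetric parts of $G'(0)$. Define

$$A(x)=G(0)+Wx,\qquad P=G-A,\qquad \|u\|_S^2=\langle Su,u\rangle,$$

$$\Psi(x)=\langle P(x),x\rangle,\qquad \Phi(x)=\langle G(x),x-z\rangle.$$

Then $P$ is monotone, $\Psi(x)\ge\|x\|^2$, $\Phi(x)\ge\|x-z\|^2$ and $\Psi(z)=\Phi(0)$. We use $\Phi$ to measure the error. It cannot be computed, whereas $\Psi$, $\Psi'$ and

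$$\Psi''(x)=G'(x)+G'(x)^T+\sum_{i=1}^n x_i\nabla^2G_i(x) \tag{4}$$

are available from an evaluation with two derivatives.

The set $\Omega=\{x:\Psi(x)\le1\}$ is a compact neighborhood of $0$ in the Euclidean unit ball. Let $|\cdot|$ be the norm whose unit ball is the convex hull of $\Omega\cup(-\Omega)$. Thus $\|u\|\le|u|$.

**Lemma 1.** *There is a constant $K_0$, depending only on $p$, such that for every normalized $G$ and $0\le j\le p$,*

$$\big|\langle P^{(j)}(x)u_1\cdots u_j,w\rangle\big|\le K_0(1+|x|)^p\,|u_1|\cdots|u_j|\,|w|. \tag{5}$$

*Furthermore, $|x|\le\max\{1,\Psi(x)\}$.*

**Proof.** Monotonicity gives $\Psi(tx)\le t\Psi(x)$ for $0<t\le1$. If $\Psi(x)>1$, take $t=1/\Psi(x)$. This proves the last statement.

Let $E$ be a matrix whose $p$ columns belong to $\Omega$, and put $Q(a)=E^TP(Ea)$ for $a\in\mathbb R^p$. Then $Q$ is monotone, $Q(0)=0$, the matrix $Q'(0)$ is symmetric, and $\|Q^{(p)}\|\le p^{(p+1)/2}$. Also $\langle Q(e),e\rangle\le1$ for every coordinate vector $e$. We claim that these properties bound $\max_{1\le j<p}\|Q^{(j)}(0)\|$ in terms of $p$.

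Suppose not. Take a sequence of such maps for which the maximum tends to infinity, and divide each map by its maximum. By Taylor's formula, a subsequence converges locally uniformly to a nonzero polynomial map $\bar Q$. It is monotone, $\bar Q(0)=0$, $\bar Q'(0)$ is symmetric, and $\langle\bar Q(e),e\rangle\le0$ for every coordinate vector $e$.

The polynomial $t\mapsto\langle\bar Q(te),e\rangle$ is nondecreasing. It therefore vanishes on $[0,1]$, and hence everywhere. So the nonnegative function $a\mapsto\langle\bar Q'(a)e,e\rangle$ vanishes on the line $\mathbb Re$. On this line its gradient is zero, and the positive semidefinite symmetric part of $\bar Q'$ annihilates $e$. That is, for all $w$,

$$\langle\bar Q''(te)we,e\rangle=0,\qquad \langle\bar Q'(te)e,w\rangle+\langle\bar Q'(te)w,e\rangle=0 .$$

Differentiating the second identity in $t$ and using the first gives $\bar Q''(te)ee=0$. The second identity at $t=0$ gives $\bar Q'(0)e=0$. Hence $\bar Q$ vanishes on every coordinate axis. Its zero set is convex, so $\bar Q=0$. This contradiction proves the claim.

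For $j<p$, the form $\langle P^{(j)}(0)u_1\cdots u_j,w\rangle$ has at most $p$ arguments. By the claim it is $O(1)$ when all of them lie in $\Omega$. By multilinearity the same bound holds on the unit ball of $|\cdot|$. Now (5) follows by expanding $P^{(j)}$ at $0$, since $\|P^{(p)}\|\le1$ and $\|u\|\le|u|$. □

The differentiation in this proof is the one that underlies Korn's inequality in elasticity.

Lemma 1 and the product rule give a constant $K_1\ge1$, depending only on $p$, such that for $|x|\le2$ and $0\le j\le4$,

$$|\langle P(x),u\rangle|\le K_1|u|,\qquad |\Psi^{(j)}(x)u_1\cdots u_j|\le K_1|u_1|\cdots|u_j|,\qquad \|u\|_S\le K_1|u|. \tag{6}$$

**Lemma 2.** *Let $G$ be normalized.*

1. *Assume that $\|G'''(x)\|\le\kappa$ for $\|x\|\le1$, where $\kappa\ge1$, and put $B=2\kappa^{1/4}$. Then $B\|u\|_S\le1$ implies $\Psi(u)\le1$. In particular, $|u|\le B\|u\|_S$ for all $u$.*
2. *Let $\pi_i\ge0$ have sum one, and let $0<\theta\le1$. If $\sum_i\pi_i\Phi(x_i)\le\theta$, then $\Phi(\sum_i\pi_ix_i)\le K_1\theta$.*

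**Proof.** In the first case $\|u\|\le\|u\|_S\le1/B$. Taylor's formula gives

$$\Psi(u)\le\Psi(u)+\Psi(-u)=\langle G(u)-G(-u),u\rangle\le2\|u\|_S^2+\tfrac{\kappa}{3}\|u\|^4<1.$$

For the second statement, consider the normalized map $\tilde G(y)=\theta^{-1/2}G(z+\theta^{1/2}y)$. Its function $\Psi$ is $\tilde\Psi(y)=\Phi(z+\theta^{1/2}y)/\theta$. Put $y_i=\theta^{-1/2}(x_i-z)$. By Lemma 1, in the norm associated with $\tilde G$,

$$\Big|\sum_i\pi_iy_i\Big|\le\sum_i\pi_i\big(1+\tilde\Psi(y_i)\big)\le2 .$$

Now apply (6) with $j=0$ to $\tilde\Psi$. □

For points $s_1,s_2,\dots$ and a nonempty finite index set $I$, let $\sigma_I$ be the mean of the $s_i$ with $i\in I$. We write $I<J$ if $\max I<\min J$.

**Lemma 3.** *For $R,\eta>0$ there is an integer $m=m(p,R,\eta)$ with the following property. If $G$ is normalized and $|s_1|,\dots,|s_m|\le R$, then $|\sigma_I-\sigma_J|\le\eta$ for some $I<J$.*

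**Proof.** For $2\le k\le p$, let $\Psi_k$ be the symmetric $k$-linear form with

$$\Psi_k(y,\dots,y)=\frac{\langle P^{(k-1)}(0)y\cdots y,y\rangle}{(k-1)!}.$$

By (5), its norm with respect to $|\cdot|$ is at most $K_0$. Since $\|y\|^2\le\Psi_2(y,y)$, Taylor's formula gives

$$\Psi(y)\le\sum_{k=2}^p|\Psi_k(y,\dots,y)|+\Psi_2(y,y)^{(p+1)/2}. \tag{7}$$

Ramsey's theorem [15] says that if the $k$-subsets of a sufficiently large finite set are colored with a given number of colors, then there is a subset of prescribed size whose $k$-subsets all have one color. Fix an integer $\ell$. Divide $[-K_0R^k,K_0R^k]$ into intervals of length at most $1/\ell$, and color $\{i_1,\dots,i_k\}$ by the interval containing $\Psi_k(s_{i_1},\dots,s_{i_k})$. Apply the theorem successively for $k=2,\dots,p$. For $m$ large enough we obtain $2\ell$ indices and numbers $a_k$, with $|a_k|\le K_0R^k$, such that

$$|\Psi_k(s_{i_1},\dots,s_{i_k})-a_k|\le1/\ell$$

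whenever $i_1,\dots,i_k$ are distinct selected indices. Their order is immaterial, since $\Psi_k$ is symmetric.

Let $I$ be the first $\ell$ selected indices and $J$ the last $\ell$. Then $y=\sigma_I-\sigma_J=\ell^{-1}\sum_i\chi_is_i$, where $\chi_i=\pm1$ and $\sum_i\chi_i=0$. Hence

$$\Psi_k(y,\dots,y)=\ell^{-k}\sum_{i_1,\dots,i_k}\chi_{i_1}\cdots\chi_{i_k}\big(\Psi_k(s_{i_1},\dots,s_{i_k})-a_k\big).$$

At most $k^2(2\ell)^{k-1}$ tuples have a repeated index. Thus $|\Psi_k(y,\dots,y)|\le C(p,R)/\ell$. For $\ell$ large enough, (7) gives $\Psi(y/\eta)\le1$, and so $|y|\le\eta$. □

Lemma 3 is a finite form of the known connection between separating polynomials and superreflexivity of Banach spaces; see [7].

## 3. An inner method

In this section $G$ is normalized, $\kappa$ and $B$ are as in Lemma 2, and $\Phi(0)\le1$. Then $|z|\le1$. The aim is to find $x$ with $\Phi(x)\le1/4$.

The method keeps two shrinking closed convex sets. The set $U$ is defined by constraints that $z$ is known to satisfy. The set $Y$ is defined by constraints that $z$ would satisfy if none of the trial points found so far were accurate. The method stops when $U\cap Y$ is empty.

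Until then it chooses points in $U\cap Y$ and averages them in blocks. Individual points may be large in the norm $|\cdot|$. To keep their weighted sum bounded, we split it into four parts and control $\Psi$ on each part. Each new term is divided in the proportions

$$(\xi_1,\xi_2,\xi_3,\xi_4)=\tfrac16(3,4,5,-6),\qquad \sum_i\xi_i=1,\qquad\sum_i\xi_i^3=0 .$$

The last identity removes the third derivative of $\Psi$, which the method does not know. Indices of $\xi$ are taken modulo four.

Define the constants

$$\theta=\frac1{4K_1},\qquad \tau=\frac1{12K_1},\qquad \gamma=\frac{K_1^2}{\tau\theta},\qquad K_2=K_1^2+10\gamma K_1+2 .$$

Put $\delta=c_0B^{-2/5}$ and $h=\delta^2+B\delta^3$, with $0<c_0\le1$. Then $h\le2c_0^2B^{-1/5}$ and $h^4/\delta^2\le16c_0^6$. We can therefore fix $c_0$, depending only on $p$, so that

$$\delta^2\le\tau,\qquad 3K_1h\le1,\qquad 14K_1^5K_2\,h^4/\delta^2\le\tfrac12 . \tag{8}$$

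---

**Algorithm 3.1: Reducing the error**

Evaluate $G(0)$ and $G'(0)$. Set $U=\{u:\|u\|_S\le K_1\}$ and $Y=\mathbb R^n$.

For $j=1,2,\dots$, perform the following block. Set $v=y_1=\dots=y_4=0$ and $a=0$. Throughout, write $w=y_1+\dots+y_4$. While $a<\tau$, perform a round consisting of Steps 1–5.

1. Let $b$ be the first of $1,2,4,\dots$ with $\Psi(v/b)\le1$. If $b>1$, add to $U$ the constraint
$$\langle P(2v/b),u\rangle\le K_1. \tag{9}$$

2. Add to $U$, for $i=1,\dots,4$, the constraints
$$\Psi'(y_i)u\le K_1,\qquad \langle\Psi''(y_i)v,u\rangle\le K_1b,\qquad \|S^{-1/2}\Psi''(y_i)u\|\le K_1B, \tag{10}$$
and also the constraint
$$\langle A(u),w-au\rangle\ge-5K_1. \tag{11}$$

3. Put $Z=U\cap Y$. If $Z$ is empty, choose convex weights $\pi_I$ on the sets $I$ used so far in (15) such that
$$\sum_I\pi_I\langle G(\sigma_I),\sigma_I-u\rangle\le\theta\quad\text{for all }u\in U, \tag{12}$$
and return $\sum_I\pi_I\sigma_I$.

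4. Find $\omega>0$ and $v^+\in Z$ such that
$$\langle\gamma\omega A(v^+)+S(v^+-v),\,v^+-u\rangle\le0\quad\text{for all }u\in Z, \tag{13}$$
$$\omega\big(\delta+\|v^+-v\|_S\big)=\delta^3. \tag{14}$$

5. Choose $k\in\{0,1,2,3\}$ minimizing $\sum_i\Psi(y_i+\xi_{i+k}\omega v^+)$. Update $y_i\leftarrow y_i+\xi_{i+k}\omega v^+$, $a\leftarrow a+\omega$ and $v\leftarrow v^+$.

At the end of the block set $s_j=w/a$. For every nonempty $I\subseteq\{1,\dots,j\}$, add to $Y$ the constraint

$$\langle G(\sigma_I),\sigma_I-u\rangle\ge\theta. \tag{15}$$

---

Since $W$ is skew-symmetric, the function

$$\beta(x,y)=\langle A(x),x-y\rangle=\langle A(y),x-y\rangle$$

is affine in each variable, and (11) is affine in $u$. Thus $U$ and $Z$ are compact and convex.

If $Z$ is nonempty, (13) has a unique solution for each $\omega\ge0$. By uniqueness and compactness, this solution is continuous in $\omega$. The left side of (14) is zero at $\omega=0$ and at least $\delta^3$ at $\omega=\delta^2$. Hence Step 4 can be carried out. Within a block, $w$ is the sum of the vectors $\omega v^+$ and $a$ is the sum of the weights $\omega$.

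**Lemma 4.** *Throughout Algorithm 3.1 we have $z\in U$. In each block at most $K_2/\delta^2$ rounds pass Step 3. If block $j$ is completed, and $Z$ is the set used in its last round, then*

$$|s_j|\le4/\tau,\qquad \beta(s_j,u)\le\theta/2\quad\text{for all }u\in Z. \tag{16}$$

**Proof.** Put $H=\sum_i\Psi(y_i)$. We show by induction that $H\le1$ and $z\in U$. Initially $z\in U$ by (6), and each block starts with $H=0$.

Suppose that $H\le1$ at the start of round $t$ of a block. Then $|y_i|\le1$ and $|w|\le4$. Step 1 gives $|v|\le b$. By (6) and Lemma 2, the point $z$ satisfies (9) and (10). It also satisfies (11), because $A(z)=-P(z)$ and $|w-az|\le5$. So $z$ remains in $U$.

Assume that round $t$ passes Step 3, and take $u\in Z$. This point belongs to all earlier sets $Z$. Let $d_l$ be the value of $\|v^+-v\|_S$ in round $l$. Sum (13) over the earlier rounds of the block, using

$$2\langle S(v^+-v),v^+-u\rangle=\|v^+-v\|_S^2+\|v^+-u\|_S^2-\|v-u\|_S^2 .$$

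This gives

$$2\gamma\langle A(u),w-au\rangle+\sum_{l<t}d_l^2\le\|u\|_S^2\le K_1^2. \tag{17}$$

By (11), $\sum_{l<t}d_l^2\le K_2-2$. Hence at most $(K_2-2)/\delta^2$ earlier rounds have $d_l>\delta$. Each of the others has weight at least $\delta^2/2$, and $a<\tau$, so there are at most $1/\delta^2$ of them. Therefore $t\le K_2/\delta^2$.

Next we bound the increase of $H$. Write $d=d_t$. If $b>1$, then $\Psi(2v/b)>1$. From (9), (6) and Lemma 2,

$$\frac b2<\langle P(2v/b),v\rangle\le K_1+K_1|v-v^+|\le K_1(1+Bd).$$

So in all cases $b+Bd\le3K_1(1+Bd)$. By (14), $\omega(1+Bd)\le h$. Consequently

$$|\omega v^+|\le\omega(b+Bd)\le3K_1h\le1 .$$

The second and third constraints in (10) give

$$\langle\Psi''(y_i)v^+,v^+\rangle=\langle\Psi''(y_i)v,v^+\rangle+\langle v^+-v,\Psi''(y_i)v^+\rangle\le K_1(b+Bd). \tag{18}$$

Expand each $\Psi(y_i+\xi_{i+k}\omega v^+)$ at $y_i$, with a fourth order remainder. All the segments lie in $\{|x|\le2\}$, so (6) applies. The minimum over $k$ is at most the average over $k$, and in this average the cubic terms cancel. Using $\sum\xi_i=1$, $\sum\xi_i^2\le4$ and $\sum\xi_i^4\le4$, we find that $H$ increases by at most

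$$K_1\omega+2K_1\omega^2(b+Bd)+\tfrac16K_1|\omega v^+|^4\le3K_1\omega+14K_1^5h^4 .$$

After the update, $a\le\tau+\delta^2\le2\tau$. By (8),

$$H\le6K_1\tau+14K_1^5h^4\,t\le1 .$$

This completes the induction.

At the end of a block, $|w|\le4$ and $a\ge\tau$, so $|s_j|\le4/\tau$. Including the last round in the sum (17) gives $2\gamma a\,\beta(s_j,u)\le K_1^2$. This proves (16). □

**Theorem 1.** *Let $G$ be normalized, with $\|G'''(x)\|\le\kappa$ for $\|x\|\le1$, where $\kappa\ge1$. If $\Phi(0)\le1$, then Algorithm 3.1 stops after $O(\kappa^{1/5}\log(2\kappa))$ evaluations with two derivatives. It returns a point $x$ with $\Phi(x)\le1/4$.*

**Proof.** Suppose that $m$ blocks are completed. Each $s_j$ is a convex combination of the points $v^+$ of its block, and the sets $Z$ are convex and nested. Hence (16) gives $\beta(s_i,s_j)\le\theta/2$ for $i<j$. Averaging, we get $\beta(\sigma_I,\sigma_J)\le\theta/2$ for $I<J$.

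The point $\sigma_J$ also satisfies the constraint (15) belonging to $I$. Since $G=A+P$, Lemma 1 gives

$$\frac\theta2\le\langle P(\sigma_I),\sigma_I-\sigma_J\rangle\le K_0(1+4/\tau)^p\,|\sigma_I-\sigma_J|\qquad\text{for all }I<J.$$

By Lemma 3, this is impossible once $m$ exceeds a constant depending only on $p$. Together with Lemma 4, this shows that the algorithm stops within $O(\delta^{-2})=O(\kappa^{1/5})$ rounds.

Step 1 uses $O(\log B)$ evaluations, by Lemma 2 and $\|v\|_S\le K_1$. The rest of a round, and the end of a block, use $O(1)$ evaluations. This proves the bound on the cost.

When the algorithm stops, $U$ is nonempty and

$$\min_I\langle G(\sigma_I),\sigma_I-u\rangle<\theta\qquad\text{for every }u\in U.$$

The minimax theorem gives weights satisfying (12). Taking $u=z$ yields $\sum_I\pi_I\Phi(\sigma_I)\le\theta$. By Lemma 2, the returned point satisfies $\Phi(x)\le K_1\theta=1/4$. □

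The gain from second derivatives is in (18). That estimate is linear in $b+Bd$, whereas (6) alone gives a quadratic estimate. It requires the whole matrix (4) in the last constraint of (10).

Averaging many points, while using cuts to limit their size, is the width reduction idea of Christiano et al. [6]. Adil et al. [2] used it for convex $\ell_p$ regression, where the exponent $1/5$ also occurs for $\ell_4$. Here $\Psi$ need not be convex and $G$ need not be a gradient. The bound on the number of blocks resembles the termination arguments for games in [4].

## 4. Global rate of convergence

We first turn Theorem 1 into a solver for shifted systems. Its cost depends on the distance from a predicted point to the solution.

**Lemma 5.** *Let $F$ satisfy the Standard Assumptions 1. Let $G(x)=F(x)+\nu x-g$ have the zero $z$, where $0<\nu\le4$. Assume that*

$$0<r\le1,\qquad Mr^{p-1}\le\nu,\qquad 0<\zeta\le\tfrac12\min\{1,\nu r\}.$$

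*Let $y$ be given, with $\|y\|,\|z\|\le6$, and put $\rho=\|y-z\|$. Without knowledge of $\rho$, a point $x$ with $\|G(x)\|\le\zeta$ can be found in*

$$O\Big((1+\rho/r)\,(1+r^2/\nu)^{1/5}\log^3(1/\zeta)\Big)$$

*evaluations with two derivatives.*

**Proof.** Put $L=e^6+4$. We use auxiliary maps $\hat G(x)=F(x)+\hat\nu x-\hat g$ with $\nu\le\hat\nu\le2L$. All centers and zeros constructed below lie in a ball about $0$ whose radius is an absolute constant. By (3), the derivatives of $F$ are $O(1)$ there.

(a) Suppose that $\|\hat G(c_0)\|\le\hat\nu r$, and let $\hat z$ be the zero of $\hat G$. With $r_i=2^{-i}r$, we construct centers $c_i$ satisfying

$$\hat\nu\|c_i-\hat z\|^2\le\langle\hat G(c_i),c_i-\hat z\rangle\le\hat\nu r_i^2 .$$

This holds for $i=0$ by strong monotonicity. The map

$$x\mapsto\hat G(c_i+r_ix)/(\hat\nu r_i)$$

is normalized and satisfies the assumptions of Theorem 1 with $\kappa=1+e^{\|c_i\|+1}r^2/\nu$. The theorem therefore produces $c_{i+1}$. After $O(\log(1/\zeta))$ repetitions the residual is at most $\zeta$. Since $\nu\ge2\zeta$, the total cost is

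$$O\big((1+r^2/\nu)^{1/5}\log^2(1/\zeta)\big).$$

(b) Suppose only that $\|\hat G(c)\|\le\hat\nu(\rho+r)$. Put $k=\lceil2\|\hat G(c)\|/(\hat\nu r)\rceil$. Starting at $c$, apply (a) successively to

$$\hat G(\cdot)-(1-i/k)\hat G(c),\qquad i=1,\dots,k.$$

Each starting residual is at most $\zeta+\hat\nu r/2\le\hat\nu r$, and each zero is within $\rho+r$ of $c$. Thus $O(1+\rho/r)$ applications of (a) reduce the residual of $\hat G$ to $\zeta$.

(c) Put $\nu_j=2^j\nu$ and $G_j(x)=G(x)+(\nu_j-\nu)(x-y)$, with zero $z_j$. For $j\ge1$, monotonicity of $G$ gives $\langle z_j-y,z_j-z\rangle\le0$. Hence $\|z_j-y\|\le\rho$.

Let $J$ be the first index with $\nu_J\ge L$. Then $J=O(\log(1/\zeta))$, and by (3),

$$\|G_J(y)\|=\|G(y)\|\le\nu_J\rho.$$

Moreover, if $\|G_{j+1}(x)\|\le\zeta$, then $\|x-y\|\le\rho+\zeta/\nu_{j+1}$, and so

$$\|G_j(x)\|\le\zeta+\nu_j\|x-y\|\le\nu_j(\rho+r).$$

We can therefore apply (b) to $G_J,G_{J-1},\dots,G_0=G$ in turn, starting at $y$. □

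The outer iteration is the proximal point method [16] with linear extrapolation. Anchored continuation, as in (c), is used in [5]. Extrapolated starting points are used in [8,19] to obtain optimal rates. We include the short analysis that we need.

---

**Algorithm 4.1: Global method**

Set $x=0$. For $\mu=2,1,\tfrac12,\dots$, perform the following phase.

1. Define $F_\mu(x)=F(x)+\mu x$ and
$$T=\max\big\{1,\lceil(M/\mu)^{2/(3p-1)}\rceil\big\},\qquad \lambda=\mu T,\qquad r=T^{-3/2},$$
$$\bar k=T\lceil\log_2(200/\mu)\rceil,\qquad \zeta=\mu^2r/(100\bar k).$$

2. Set $x_0=x$ and $x_{-1}=x_0+F_\mu(x_0)/\lambda$.

3. For $k=0,\dots,\bar k-1$, apply Lemma 5 with $y=2x_k-x_{k-1}$ to find $x_{k+1}$ such that
$$\|F_\mu(x_{k+1})+\lambda(x_{k+1}-x_k)\|\le\zeta .$$

4. Set $x=x_{\bar k}$. If $\mu\le\varepsilon/2$, return $x$.

---

**Theorem 2.** *Let $p\ge4$, let $F$ satisfy the Standard Assumptions 1, and let $0<\varepsilon\le1/2$. Algorithm 4.1 returns a point with $\|F(x)\|\le\varepsilon$ after*

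$$O\Big(\varepsilon^{-1/5}\,(1+M/\varepsilon)^{2/(15p-5)}\,\log^4(1/\varepsilon)\Big)$$

*evaluations of $F$, $F'$ and $F''$. The constant depends only on $p$. The second derivative is used only through matrices of the form $\sum_iw_i\nabla^2F_i(x)$.*

**Proof.** Let $x_\mu$ be the zero of $F_\mu$. Monotonicity gives $\langle x_\mu,x_\mu-x^*\rangle\le0$, so $\|x_\mu\|\le1$. We show that each phase starts with $\|F_\mu(x)\|\le2\mu$ and ends with $\|F_\mu(x)\|\le\mu/4$. The first phase starts in this way, because $\|F(0)\|\le e<4$ by (3).

Fix a phase. The parameters satisfy

$$\lambda\le2,\qquad Mr^{p-1}\le\lambda,\qquad T^4=O(1/\mu).$$

Let $R(x)$ be the zero of $F_\mu(\cdot)+\lambda(\cdot-x)$. Strong monotonicity of $F_\mu$ gives

$$\langle x-x',R(x)-R(x')\rangle\ge(1+1/T)\|R(x)-R(x')\|^2. \tag{19}$$

Define exact iterates by $z_{-1}=x_{-1}$ and $z_{k+1}=R(z_k)$. Then $z_0=x_0$ and $\|z_0-z_{-1}\|\le2/T$. By (19),

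$$\|z_k-x_\mu\|\le2(1+1/T)^{-k},\qquad k\ge0.$$

Put $\rho_k=\|z_{k+1}-2z_k+z_{k-1}\|$. Applying (19) to $z_k$ and $z_{k-1}$ gives

$$\|z_{k+1}-z_k\|^2+\rho_k^2\le\|z_k-z_{k-1}\|^2 .$$

Hence $\sum_{k\ge0}\rho_k^2\le4/T^2$.

Each inexact step has error at most $\zeta/\mu$, and $R$ is nonexpansive. By induction,

$$\|x_k-z_k\|\le k\zeta/\mu\le\mu r/100 .$$

It follows that $2x_k-x_{k-1}$ and $R(x_k)$ have norm at most $6$, and that their distance is at most $\rho_k+r$. So Lemma 5 applies at every step, with $\nu=\lambda+\mu$.

At the end of the phase, $\|x-x_\mu\|\le\mu/50$. By (3), $\|F_\mu(x)\|\le\mu/4$. Since $\|x\|\le5/4$, we obtain

$$\|F_{\mu/2}(x)\|\le\mu,\qquad \|F(x)\|\le\tfrac32\mu .$$

The first inequality starts the next phase. The second proves the final accuracy.

It remains to count evaluations. By the Cauchy–Schwarz inequality and $\bar k\ge T$,

$$\sum_{k=0}^{\bar k-1}(2+\rho_k/r)\le2\bar k+2\sqrt{\bar kT}\le4\bar k .$$

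In every phase $\mu>\varepsilon/4$, so $\bar k=O(T\log(1/\varepsilon))$ and $\log(1/\zeta)=O(\log(1/\varepsilon))$. Also $r^2/\nu\le1/(\mu T^4)$. By Lemma 5, the phase costs

$$O\Big(T\Big(1+\frac1{\mu T^4}\Big)^{1/5}\log^4(1/\varepsilon)\Big)=O\big((T/\mu)^{1/5}\log^4(1/\varepsilon)\big).$$

In all phases $T=O((1+M/\varepsilon)^{2/(3p-1)})$, and the sum of the numbers $\mu^{-1/5}$ is $O(\varepsilon^{-1/5})$. This proves the bound. Second derivatives enter only through (4). □

## 5. Worst-case examples

We use two cubic maps on $\mathbb R^m$, with components

$$C^{[1]}_i(y)=\tfrac13y_i^3+y_i\sum_{j>i}y_j^2,\qquad C^{[2]}_i(y)=\tfrac13y_i^3 . \tag{20}$$

The second is the gradient of a convex function. Applied to successive differences, it gives a chain of the type used by Arjevani, Shamir and Shiff [3]. The first is not a gradient. Its triangular coupling strengthens the chain, but the Jacobian does not reveal this coupling to the variables beyond the last nonzero one. In both cases we use the resisting oracle argument of Nemirovsky and Yudin [13].

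**Theorem 3.** *Let $q\in\{1,2\}$ and $n\ge2N+2$. For every deterministic method with $q$ derivatives that makes at most $N$ evaluations, there is a cubic polynomial system satisfying the Standard Assumptions 1, for every $p\ge4$ and with $M=0$, on which the output $x$ satisfies*

$$\|F(x)\|\ge\frac1{288\,(N+1)^{q+3}} .$$

**Proof.** Put $m=N+1$ and $C=C^{[q]}$. The map $C^{[2]}$ is clearly monotone. For $q=1$, the Jacobian $C'(y)$ is upper triangular. Its diagonal entries are $\sum_{j\ge i}y_j^2$, and its entries above the diagonal are $2y_iy_j$. Therefore

$$\langle C'(y)u,u\rangle=\langle y,u\rangle^2+\sum_iu_i^2\sum_{j>i}y_j^2\ge0,$$

so $C^{[1]}$ is monotone as well.

We have

$$\langle C^{[1]}(y),y\rangle=\tfrac12\|y\|^4-\tfrac16\sum_iy_i^4,\qquad \langle C^{[2]}(y),y\rangle=\tfrac13\sum_iy_i^4 .$$

In both cases

$$\langle C(y),y\rangle\ge\frac{\|y\|^4}{3m^{q-1}}. \tag{21}$$

The map $C^{[1]}$ is the diagonal of the trilinear map with components $a_i(b_ic_i/3+\sum_{j>i}b_jc_j)$, which has norm at most one. Dropping the sum gives the same statement for $C^{[2]}$. Hence $\|C^{(j)}(y)\|\le6$ for $\|y\|\le1$ and $j=1,2,3$.

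Given orthonormal vectors $u_1,\dots,u_m\in\mathbb R^n$, put $u_0=0$. Let $E$ have the rows $(u_i-u_{i-1})^T$, so that $\|E\|\le2$. Define

$$x^*=m^{-1/2}\sum_{i=1}^mu_i,\qquad y(x)=E(x-x^*),\qquad F(x)=\tfrac1{96}E^TC(y(x)).$$

Thus

$$y_1(x)=\langle u_1,x\rangle-m^{-1/2},\qquad y_i(x)=\langle u_i-u_{i-1},x\rangle\quad(i\ge2).$$

The map $F$ is cubic and monotone, $F(x^*)=0$ and $\|x^*\|=1$. Since $\|y(0)\|\le1$, its derivatives of orders one to three at $0$ have norm at most one.

We choose the vectors $u_k$ as the method runs. We may assume that it makes exactly $N$ evaluations, at $x_1,\dots,x_N$, and we call its output $x_m$. Once $x_k$ has been determined, choose a unit vector $u_k$ orthogonal to $x_1,\dots,x_k$ and to $u_1,\dots,u_{k-1}$. This is possible because $n\ge2m$.

With this choice, $y_i(x_k)=0$ for $i>k$. By (20), every entry of $C,\dots,C^{(q)}$ at $y(x_k)$ that has an index larger than $k$ is zero. The answer at $x_k$ therefore depends only on $u_1,\dots,u_k$. So all answers are consistent with the final system.

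At the output, $y=y(x_m)$ satisfies

$$\sum_iy_i=\langle u_m,x_m\rangle-m^{-1/2}=-m^{-1/2}.$$

Hence $\|y\|\ge1/m$. Since $\langle u_i,x_m-x^*\rangle=\sum_{j\le i}y_j$, the projection of $x_m-x^*$ onto the span of the $u_i$ has norm at most $m\|y\|$. The vector $F(x_m)$ lies in this span. Using (21),

$$\|F(x_m)\|\ge\frac{\langle F(x_m),x_m-x^*\rangle}{m\|y\|}=\frac{\langle C(y),y\rangle}{96\,m\|y\|}\ge\frac{\|y\|^3}{288\,m^q}\ge\frac1{288\,m^{q+3}} .\qquad\square$$

Let $N_q(\varepsilon)$ be the least number of evaluations with which a deterministic method with $q$ derivatives can guarantee $\|F(x)\|\le\varepsilon$ in every dimension, under the Standard Assumptions 1. Theorems 2 and 3 give the bounds stated in the introduction.

**Corollary 1.** *Let $p\ge4$, $0\le M\le1$ and $0<\varepsilon\le1/2$. Then*

$$N_1(\varepsilon)\ge(288\varepsilon)^{-1/4}-1,$$

$$(288\varepsilon)^{-1/5}-1\le N_2(\varepsilon)=O\big(\varepsilon^{-(3p+1)/(15p-5)}\log^4(1/\varepsilon)\big).$$

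*In particular, $N_1(\varepsilon)/N_2(\varepsilon)$ grows at least as a positive power of $1/\varepsilon$. If $M=0$, then $N_2(\varepsilon)=O(\varepsilon^{-1/5}\log^4(1/\varepsilon))$, and the exponent $1/5$ is optimal.*

The first lower bound also covers the classical use of second derivatives.

**Corollary 2.** *Consider a deterministic method that makes at most $N$ requests, each for a pair $(F(x),F'(x))$ or for a matrix $F''(x)s$. If $n\ge4N+2$, there is a cubic system satisfying the Standard Assumptions 1 on which its output has residual at least $1/(288(2N+1)^4)$.*

**Proof.** For a cubic polynomial map,

$$F''(x)s=\tfrac12\big(F'(x+s)-F'(x-s)\big).$$

On cubic systems the method can therefore be simulated with $2N$ evaluations of $F$ and $F'$. Apply Theorem 3 with $q=1$. □

An iteration of (2) makes two such requests. The same is true of Schröder's method and of the modified Halley methods in [17], with any number of inner iterations. Hence no deterministic damping, regularization or extrapolation of these methods can bring the exponent below $1/4$, whereas the matrices (4) do.

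Three questions remain open. For $M>0$ and fixed $p$, we have not determined the exact exponent between $1/5$ and $(3p+1)/(15p-5)$. The lower bounds are proved only for deterministic methods. Finally, the constants obtained from Lemmas 1 and 3 are far too large for computation, and Step 4 of Algorithm 3.1 is a constrained subproblem. We do not know whether the same rate can be attained with a few linear systems per evaluation.

## References

[1] Accelerated second-order methods for monotone equations under higher-order smoothness, arXiv:2612.10213, 2026.

[2] D. Adil, R. Kyng, R. Peng, S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, in: Proc. SODA, 2019, pp. 1405–1424.

[3] Y. Arjevani, O. Shamir, R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, Math. Program. 178 (2019) 327–360.

[4] A. Assos, I. Attias, Y. Dagan, C. Daskalakis, M. Fishelson, Online learning and solving infinite games with an ERM oracle, in: Proc. COLT, 2023.

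[5] L. Chen, X. Zhang, H. Wang, C. Liu, Y. Chen, J. Zhang, Halpern iteration accelerates solving high-order monotone variational inequalities, arXiv:2608.08463, 2026.

[6] P. Christiano, J.A. Kelner, A. Mądry, D.A. Spielman, S.-H. Teng, Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, in: Proc. STOC, 2011, pp. 273–282.

[7] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, 1993.

[8] Y. Dorn, Optimal oracle complexity of superfast convex methods, arXiv:2612.25554, 2026.

[9] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

[10] G. Gundersen, T. Steihaug, On large-scale unconstrained optimization problems and higher order methods, Optim. Methods Softw. 25 (2010) 337–358.

[11] J.M. Gutiérrez, M.A. Hernández, A family of Chebyshev–Halley type methods in Banach spaces, Bull. Austral. Math. Soc. 55 (1997) 113–130.

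[12] R.D.C. Monteiro, B.F. Svaiter, Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems, SIAM J. Optim. 22 (2012) 914–935.

[13] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[14] Y. Nesterov, Superfast second-order methods for unconstrained convex optimization, J. Optim. Theory Appl. 191 (2021) 1–30.

[15] F.P. Ramsey, On a problem of formal logic, Proc. London Math. Soc. 30 (1930) 264–286.

[16] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877–898.

[17] T. Steihaug, S. Suleiman, Rate of convergence of higher order methods, Appl. Numer. Math. 67 (2013) 230–242.

[18] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin, Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462, 2026.

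[19] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang, Optimal high-order methods for solving monotone variational inequalities, arXiv:2609.23557, 2026.
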